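# Constrained Multi-objective Bayesian Optimization with Finitely Many Violations: A Sharp Threshold at Information Gain $T^{1/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments guided by Bayesian optimization must often respect unknown safety constraints. Optimistic algorithms search globally but may violate these constraints forever. Safe algorithms need a safe starting point and may never reach the global optimum. We ask when the whole feasible Pareto front can be learned from noisy data with *finitely many* infeasible experiments. For Gaussian process priors of unit variance, we prove that this is possible whenever the maximum information gain satisfies $\gamma_T=O(T^a)$ with $a<1/3$, and that the exponent $1/3$ is sharp. Our algorithm needs no safe seed, Slater condition, differentiability or connectedness. For every $a<1$ and $m$ objectives, its feasible evaluations have hypervolume regret $\tilde O(\sqrt{\gamma_T/T}+T^{-1/(m-1)})$. Its cumulative violation is $\tilde O(\gamma_T)$, down from the known $\tilde O(\sqrt{T\gamma_T})$. For Matérn constraints in dimension $d$, the transition occurs at smoothness $2d/(d+1)$.

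## 1 INTRODUCTION

In drug discovery and process design, several objectives compete while toxicity or resource limits rule out part of the search space. An experiment that crosses such a limit can spoil a batch or trigger a review, however small the excess. The natural cost is then the *number* of infeasible experiments. It is hard to control, because good designs often lie on the boundary of the feasible region, and measurements near that boundary are noisy.

Li et al. (2024) introduced COMBOO, an optimistic algorithm for this problem under Gaussian process (GP) priors. They bound its cumulative violation after $T$ rounds by $\tilde O(\sqrt{T\gamma_T})$. Such a bound allows every experiment to be slightly infeasible. Yet their hypervolume credits only feasible experiments. This leaves a basic question: must an algorithm keep violating the constraints in order to keep improving?

Our **contributions** answer this question.

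1. We give an algorithm whose lifetime number of violations is bounded, with high probability, for every unit-variance kernel with $\gamma_T=O(T^a)$, $a<1/3$. Its feasible evaluations converge in hypervolume to the global Pareto front. The reason is that, under a GP prior, points that are safely feasible almost always carry the information needed about points near the boundary.

2. For all $a<1$, the same algorithm makes $\tilde O(\sqrt{T\gamma_T})$ infeasible evaluations, of total magnitude $\tilde O(\gamma_T)$.

3. We prove lower bounds for all algorithms. They show that $1/3$ cannot be increased, and they locate the transition for Matérn kernels in every dimension. For Matérn smoothness below 1, both of our violation bounds are optimal, up to logarithms, for learning the feasible region.

## 2 RELATED WORK

**Constrained Bayesian optimization.** Xu et al. (2023) and Guo et al. (2023) obtain cumulative violation $O(\gamma_T\sqrt T)$ for functions in a reproducing kernel Hilbert space. Li et al. (2024) give the Bayesian multi-objective counterpart, and we adopt their setting and regret. Zhou and Ji (2022) let violations cancel across rounds. For finitely many arms, Chen et al. (2022) bound the number of unsafe pulls in terms of gaps. None of these results gives a gap-free lifetime bound.

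**Safe exploration and active learning.** SafeOpt (Sui et al., 2015) starts from a safe seed and competes with the region reachable from it. Losalka and Scarlett (2023) obtain global guarantees under monotonicity. Closest to our method, Hübotter et al. (2024) sample inside a safe set to learn about points outside it. Their variance bound contains an irreducible term, which is typically positive. We bound, for an arbitrary kernel, how much information the safe set fails to supply. Our phases follow level-set estimation (Gotovos et al., 2013) and transductive design (Fiez et al., 2019).

**Multi-objective optimization.** Golovin and Zhang (2020) analyze hypervolume through random scalarizations. Zhang (2024) shows that, on some fronts, any $T$ points have regret $\Omega(T^{-1/(m-1)})$. We cover the front with a grid, as in Papadimitriou and Yannakakis (2000).

**Generic regularity.** For smooth constraints, Sard's theorem makes constraint qualifications generic (Spingarn and Rockafellar, 1979). Bulinskaya's lemma plays this role for random fields (see Nazarov and Sodin, 2016). Our Lemma 7 is a Hölder version of that argument, for which we claim no novelty. Our general theorem has no derivatives to work with and uses a log-determinant instead. Its proof rotates a Gaussian process against an independent copy, a device from Pisier (1986) and Kane (2011). A by-product is an anti-concentration bound of the kind in Chernozhukov et al. (2015).

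## 3 PRELIMINARIES

### 3.1 Problem Statement

Let $F=[f_1,\dots,f_m]$ be objectives and $G=[g_1,\dots,g_c]$ constraints on a set $\mathcal X$. Vector inequalities are componentwise. Write $g_{\min}=\min_j g_j$, so that the feasible region is $\mathfrak F=\{g_{\min}\ge0\}$. Given a reference point $z$, the hypervolume of $Y\subseteq\mathcal X$ is
$$\mathcal{HV}(Y)=\operatorname{vol}\{y: z\le y\le F(\mathbf x)\text{ for some }\mathbf x\in Y\}.$$

In round $t$, the learner evaluates a point $\mathbf x_t$ and observes $F(\mathbf x_t)$ and $G(\mathbf x_t)$, with independent $\mathcal N(0,\sigma^2)$ noise in each coordinate, $\sigma>0$. It may also leave a round idle. Let $X_T$ be the set of points evaluated by round $T$. We measure
$$r_T=\mathcal{HV}(\mathfrak F)-\mathcal{HV}(X_T\cap\mathfrak F),\qquad N_T=\#\{t\le T:\mathbf x_t\notin\mathfrak F\},\qquad \mathcal V_{j,T}=\sum_{t\le T}[-g_j(\mathbf x_t)]^+ .$$

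A prior is *learnable with finitely many violations* if, for every $\delta>0$, some algorithm satisfies
$$\mathbb P(r_T\to0\text{ and }N_\infty<\infty)\ge1-\delta .$$
A set $S$ is *$\epsilon$-accurate* if $\{g_{\min}\ge\epsilon\}\subseteq S\subseteq\mathfrak F$.

### 3.2 Bayesian Optimization

Below, $h$ denotes any of the $m+c$ unknown functions.

**Assumption 1** (Prior). The functions are independent. The objectives are $\mathcal{GP}(0,k_F)$ with $k_F(\mathbf x,\mathbf x)\le1$. The constraints are $g_j=\mu_j^0+Z_j$, where $\mu^0_j$ is a known constant and $Z_j\sim\mathcal{GP}(0,k)$ with $k(\mathbf x,\mathbf x)=1$.

**Assumption 2** (Discretization). For each $\delta\in(0,1)$, there are a number $H$ and finite sets $\mathcal X_\ell\subseteq\mathcal X$ with $\log|\mathcal X_\ell|\le H\ell$ for $\ell\ge1$. There are also maps $[\cdot]_\ell:\mathcal X\to\mathcal X_\ell$, equal to the identity on $\mathcal X_\ell$, such that with probability at least $1-\delta$,
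$$|h(\mathbf x)-h([\mathbf x]_\ell)|\le\epsilon_\ell:=2^{-\ell}\quad\text{for all }h,\mathbf x,\ell. \tag{1}$$

Every finite $\mathcal X$ qualifies, with $H=\log|\mathcal X|$. So does $[0,1]^d$ when the sample paths are Hölder continuous, with $H=O(\log(2/\delta))$. There we take $\mathcal X_\ell=\mathcal X\cap w_\ell\mathbb Z^d$, with $1/w_\ell$ an integer and $w_\ell\le\epsilon_\ell$.

Let $\gamma_T$ be the supremum of $\frac12\log\det(\mathrm{Id}+\sigma^{-2}K)$ over Gram matrices $K$ of $T$ points under $k$ or $k_F$, with repetitions allowed.

**Assumption 3** (Information gain). We have $\gamma_T\le\bar\gamma(T)$, where $\bar\gamma:[1,\infty)\to[1,\infty)$ is continuous and nondecreasing, and $\bar\gamma(T)/T^a$ is nonincreasing for some $a\in(0,1)$. Put $A=\bar\gamma(1)$.

If $\gamma_T=O(T^a)$, one can take $\bar\gamma(T)=AT^a$. For the RBF kernel, $\bar\gamma$ can be polylogarithmic and $a$ arbitrarily small (Srinivas et al., 2010). In the abstract and introduction, $\gamma_T$ stands for this envelope.

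Set $\beta=2H+2\log(3(m+c)/\delta)$ and $\beta_\ell=\ell\beta$. For each $h$ and $\ell$, our algorithm consults the posterior once, at a bounded stopping time. Call the resulting mean and standard deviation $\mu_{h,\ell}$ and $\sigma_{h,\ell}$.

**Lemma 1** (Confidence event, after Srinivas et al., 2010). *There is an event $\mathcal E$ of probability at least $1-2\delta$ on which (1) holds and, for all $h$ and $\ell$,*
$$|h-\mu_{h,\ell}|\le\sqrt{\beta_\ell}\,\sigma_{h,\ell}\ \text{ on }\mathcal X_\ell,\qquad |h-\mathbb Eh|\le\sqrt\beta\ \text{ on }\mathcal X_1 .$$

*Proof.* Posteriors are Gaussian, and $\mathbb P(|\mathcal N(0,1)|>u)\le e^{-u^2/2}$. With $v=e^{H-\beta/2}=\delta/(3(m+c))$, the displayed bounds fail with probability at most $(m+c)(v+\sum_{\ell\ge1}v^\ell)\le\delta$. ∎

## 4 METHOD

We propose **Ce**rtified-**Fi**rst **D**esign (**CeFiD**). It runs in phases and maintains sets $S_\ell\subseteq\mathfrak F\subseteq U_\ell$. Each phase halves the uncertainty on the possibly feasible set, using as few uncertified points as it can.

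**Parameters.** Let $\rho=\max\{1,4\max_j|\mu^0_j|\}$ and $p=\mathbb P(\mathcal N(0,1)\ge\rho)^c$. Define
$$s_\ell=\frac{\epsilon_\ell}{\sqrt{\beta_\ell}},\qquad b_\ell=4^\ell\lceil900\sigma^2\beta_\ell\rceil,\qquad M_\ell=\lceil\beta_\ell/p\rceil .$$
Let $\Gamma_\ell\ge1$ be the unique solution of $\Gamma=\bar\gamma(b_\ell\Gamma)$. It is the effective dimension at accuracy $\epsilon_\ell$. Put $\tau_\ell=(M_\ell+2)b_\ell\lceil\Gamma_\ell\rceil$.

**Definition 4.1** (Design). A *design* in phase $\ell$ is a set $D\subseteq\mathcal X_\ell$. To *run* it is to evaluate each of its points $b_\ell$ times. Let $\sigma_D$ be the posterior standard deviation under $k$ given only these evaluations. The *greedy completion* of a design on $Y\subseteq\mathcal X_\ell$ repeatedly adds a point $\mathbf x\in Y$ with $\sigma_D(\mathbf x)>s_\ell/4$, updating $D$, until none remains.

**Covering the front.** Let $B=\|z\|_\infty+\sqrt\beta+1$ and $L_\ell=\lfloor\tau_\ell^{1/(m-1)}\rfloor$. For every $n\in\{0,\dots,L_\ell-1\}^{m-1}$, take a maximizer of $\mu_{f_m,\ell}$ over
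$$\{\mathbf x\in S_\ell\cap\mathcal X_\ell:\ \mu_{f_i,\ell}(\mathbf x)\ge z_i+n_iB/L_\ell-\epsilon_\ell\ \text{ for all } i<m\},$$
if this set is nonempty. These at most $\tau_\ell$ points form $P_\ell$. For $m=1$, $P_\ell$ is a single maximizer over $S_\ell\cap\mathcal X_\ell$, and the terms $1/L_\ell$ and $T^{-1/(m-1)}$ are read as zero.

**Algorithm 1** CeFiD

1. Set $S_0=\emptyset$ and $U_0=\mathcal X$. Repeat lines 2–8 for $\ell=1,2,\dots$
2. Set $Q_\ell=\{[\mathbf x]_\ell:\mathbf x\in U_{\ell-1}\}$.
3. Among designs $D\subseteq Q_\ell$ with $|D|\le(M_\ell+1)\Gamma_\ell$ and $\sigma_D\le s_\ell$ on $Q_\ell$, run one that minimizes $|D\setminus S_{\ell-1}|$. Call the minimum $J_\ell$.
4. With $\hat g(\mathbf x)=\min_j\mu_{g_j,\ell}([\mathbf x]_\ell)$, set $S_\ell=U_{\ell-1}\cap\{\hat g\ge2\epsilon_\ell\}$ and $U_\ell=U_{\ell-1}\cap\{\hat g\ge-2\epsilon_\ell\}$.
5. If $U_\ell=\emptyset$, **declare infeasibility** and stop.
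6. Run the greedy completion of $\emptyset$ on $S_\ell\cap\mathcal X_\ell$, computed with $k_F$ in place of $k$.
7. Compute $P_\ell$ and evaluate each of its points once.
8. Stay idle until the phase has lasted $2\tau_\ell$ rounds.

Lemma 2 shows that line 3 always has a solution and that each phase fits in $2\tau_\ell$ rounds.

**Why certified points suffice.** Informally, as a threshold is lowered, the feasible set reveals at most $\Gamma_\ell$ new directions of the kernel. Only about $\epsilon_\ell\Gamma_\ell$ of them should first appear within $\epsilon_\ell$ of the actual threshold. Lemma 5 makes this precise as a bound on $\mathbb EJ_\ell$. Since $\Gamma_\ell\approx\epsilon_\ell^{-2a/(1-a)}$, the bound is summable when $a<1/3$. The integers $J_\ell$ then eventually vanish.

## 5 THEORETICAL RESULTS

Proofs are in Appendices B and C. The notation $\tilde O$ hides constants depending on $m,c,\sigma,a,z,\mu^0$, and powers of $\beta$ and $\log(2A)$. In bounds involving $T$ or $\epsilon$, it also hides powers of $\log(2T)$ or $\log(1/\epsilon)$.

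### 5.1 Results for General Kernels

**Violation bounds.** Our main result bounds the number of violations over an infinite horizon.

**Theorem 1** (Violation bounds). *Under Assumptions 1–3, Algorithm 1 satisfies the following with probability at least $1-3\delta$.*

*(i) If $a<1/3$, then*
$$N_\infty=\tilde O\Big(\big(A/\delta^{1-a}\big)^{2/(1-3a)}\Big).$$

*(ii) For any $a<1$, all $T$ and all $j$,*
$$N_T=\tilde O\big(\delta^{-1}\sqrt{T\bar\gamma(T)}\big),\qquad\mathcal V_{j,T}=\tilde O\big(\delta^{-1}\bar\gamma(T)\big).$$

*Remark.* For finite $\mathcal X$, such as a molecular library with the Tanimoto kernel, these bounds involve no gaps. Apart from $\bar\gamma$, they depend on the library only through powers of $\log|\mathcal X|$.

**Hypervolume regret bound.** Although the violations stop, learning continues.

**Theorem 2** (Regret and feasibility). *Under Assumptions 1–3, with probability at least $1-3\delta$, for all $T$,*
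$$r_T=\tilde O\Big(\delta^{-1}\sqrt{\bar\gamma(T)/T}+T^{-1/(m-1)}\Big).$$
*On the same event, each $S_\ell$ is $4\epsilon_\ell$-accurate, and infeasibility is never declared if $\mathfrak F\ne\emptyset$. It is declared by phase $\ell$ if $\sup g_{\min}<-4\epsilon_\ell$.*

*Remark.* For $m\le3$ and fixed $\delta$, the cumulative regret $\sum_{t\le T}r_t$ is $\tilde O(\sqrt{T\bar\gamma(T)})$. This is the rate stated in Theorem 1 of Li et al. (2024). We do not use that theorem: the step from their (19) to (20) needs $\mathbf x_t\in\mathfrak F$, which optimism does not ensure. Our second term has the order of the lower bound of Zhang (2024).

### 5.2 Results for Matérn Kernels

Here $\mathcal X=[0,1]^d$ and $k$ is a Matérn kernel of smoothness $\nu$. The same algorithm benefits from this additional structure.

**Theorem 3** (Finitely many violations). *Under Assumptions 1–3, if $\nu>2d/(d+1)$, then Algorithm 1 has $N_\infty<\infty$ with probability at least $1-2\delta$.*

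**Lower bounds.** Call $F$ *fully conflicting* if it is continuous, each $f_i>z_i$ everywhere, and $F(\mathbf x')\ge F(\mathbf x)$ only when $\mathbf x'=\mathbf x$.

**Theorem 4** (Violations are unavoidable). *Let $c=1$ and $g\sim\mathcal{GP}(0,k)$, with $\nu<2d/(d+1)$ and $\nu\ne1$. Put*
$$\chi=\nu+d[\nu-1]^+,\qquad q=(d-\chi)/\nu>0 .$$
*There are $c_0,\epsilon_0>0$, depending only on $k,d,\sigma$, such that every algorithm satisfies the following.*

*(i) For each fixed fully conflicting $F$, $\ \mathbb P(r_T\to0\text{ and }N_\infty<\infty)\le1-c_0$.*

*(ii) Let $\epsilon<\epsilon_0$, let $T$ be arbitrary, and let $\hat S$ be a set computed from the first $T$ rounds. With probability at least $c_0$, either $\hat S$ is not $\epsilon$-accurate, or at least $c_0\epsilon^{-2-q}$ of these rounds have $g(\mathbf x_t)\le-\epsilon$.*

**Corollary 1** (Sharp thresholds).

1. *Every prior satisfying Assumptions 1–3 with $a<1/3$ is learnable with finitely many violations. For each $a\in(1/3,1)$, some such prior with $m=2$ and $c=1$ is not.*
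2. *Among these priors, Matérn constraints with $\nu>2d/(d+1)$ guarantee this property. For each $\nu<2d/(d+1)$ with $\nu\neq1$, it fails for some prior on the objectives.*
3. *For a centered Matérn constraint with $\nu<1$ and a small fixed failure probability, finding an $\epsilon$-accurate set takes $\tilde\Theta(\epsilon^{-1-d/\nu})$ violations, of total magnitude $\tilde\Theta(\epsilon^{-d/\nu})$.*

*Remark.* The transition is discontinuous. On $[0,1]$, learning the feasible region takes a number of violations bounded in $\epsilon$ for every $\nu>1$, and $\Omega(\epsilon^{-2})$ violations for every $\nu<1$. The Matérn-$5/2$ kernel is on the finite side in every dimension. The Matérn-$3/2$ kernel is on the finite side for $d\le2$, but not for $d\ge4$.

## 6 CONCLUSION

Below information gain $T^{1/3}$, a GP prior is enough to reconcile global optimization with finitely many violations. Above it, violations can be unavoidable.

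Our guarantees assume a correct prior and concern the regret of the evaluated set, not per-round reward. They are polynomial in $1/\delta$ and, through $1/p$, exponential in $c$. Line 3 is a finite search whose running time we do not bound. The cases $a=1/3$, $\nu=2d/(d+1)$ and $\nu=1$ are not settled here.

## A SUPPLEMENTAL DEFINITIONS AND FACTS

Throughout the proofs, $C$ denotes a constant that may change from line to line.

**Definition A.1** (Information potential). In phase $\ell$, for a design $D$ with Gram matrix $K_D$ and a set $Y\subseteq\mathcal X_\ell$, let
$$I(D)=\tfrac12\log\det(\mathrm{Id}+b_\ell\sigma^{-2}K_D),\qquad\Phi(Y)=\max_{D\subseteq Y}\big(I(D)-|D|\big).$$
The quantity $I(D)$ is the information gain of running $D$, so $I(D)\le\gamma_{b_\ell|D|}$. By the Schur complement formula, for $\mathbf x\notin D$,
$$I(D\cup\{\mathbf x\})-I(D)=\tfrac12\log\big(1+b_\ell\sigma_D^2(\mathbf x)/\sigma^2\big).\tag{2}$$

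**Fact A.2** (Cameron–Martin; Bogachev, 1998). Let $g\sim\mathcal{GP}(0,k)$ and let $\psi$ belong to the reproducing kernel Hilbert space of $k$. There is a variable $\Xi(\psi)\sim\mathcal N(0,\|\psi\|_k^2)$, jointly Gaussian with $g$, such that $\operatorname{Cov}(\Xi(\psi),g(\mathbf x))=\psi(\mathbf x)$. For every measurable $\Psi\ge0$,
$$\mathbb E\,\Psi(g)=\mathbb E\big[\Psi(g+\psi)\exp(-\Xi(\psi)-\|\psi\|_k^2/2)\big].$$

**Fact A.3** (Matérn fields). The Matérn spectral density on $\mathbb R^d$ is radial and comparable to $(1+\|\omega\|^2)^{-\nu-d/2}$. Parts (a)–(c) follow by Fourier integration and Kolmogorov's continuity theorem.

(a) For smooth compactly supported $\psi$ and $0<w\le\sqrt d$, $\ \|\psi((\cdot-\mathbf x)/w)\|_k\le C_\psi w^{-\nu}$.

(b) If $\nu<1$, then $\|g(\mathbf x)-g(\mathbf y)\|_{L^2}\le C\|\mathbf x-\mathbf y\|^\nu$.

(c) If $\nu>1$, then $\|\nabla g(\mathbf x)-\nabla g(\mathbf y)\|_{L^2}\le C\|\mathbf x-\mathbf y\|^\alpha$ for $\alpha\in(0,1)$ with $\alpha\le\nu-1$. The paths are $C^{1+\alpha}$ for $\alpha<\min\{\nu-1,1\}$. At a fixed point, $g$ and its $d$ partial derivatives are independent and nondegenerate.

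(d) On $[0,1]^d$, the information gain is $\tilde O(T^{d/(2\nu+d)})$ (Vakili et al., 2021).

## B PROOFS FOR GENERAL KERNELS

### B.1 Proof of Theorem 1

Two lemmas record the deterministic properties of the algorithm.

**Lemma 2** (Greedy completion). *We have $0\le\Phi\le\Gamma_\ell$. If $I(D_0)\ge|D_0|$ and $D$ is a greedy completion of $D_0$ on $Y$, then $\sigma_D\le s_\ell/4$ on $Y$, $|D|\le\Gamma_\ell$, and*
$$|D\setminus D_0|\le\big(I(D)-|D|\big)-\big(I(D_0)-|D_0|\big).\tag{3}$$
*The same holds with $k_F$ in place of $k$.*

*Proof.* If $I(D)\ge|D|\ge1$, then $I(D)\le\bar\gamma(b_\ell I(D))$. Since $\bar\gamma(b_\ell u)/u$ is strictly decreasing, this gives $|D|\le I(D)\le\Gamma_\ell$. In particular, $0\le\Phi\le\Gamma_\ell$.

A point already in the design has variance at most $\sigma^2/b_\ell\le s_\ell^2/900$. So no point is added twice, and the completion terminates. By (2), each addition raises $I$ by at least $\frac12\log(1+900/16)>2$, hence raises $I(D)-|D|$ by more than 1. This proves (3) and $I(D)\ge|D|$, so $|D|\le\Gamma_\ell$. ∎

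**Lemma 3** (Certification). *On $\mathcal E$,*
$$\{g_{\min}\ge4\epsilon_\ell\}\subseteq S_\ell\subseteq\mathfrak F\subseteq U_\ell\subseteq\{g_{\min}\ge-4\epsilon_\ell\}.\tag{4}$$
*Consequently, for $\ell\ge2$,*
$$\mathcal X_\ell\cap\{g_{\min}\ge9\epsilon_\ell\}\subseteq Q_\ell\cap S_{\ell-1},\qquad Q_\ell\subseteq\{g_{\min}\ge-9\epsilon_\ell\}.\tag{5}$$

*Proof.* Earlier data can only reduce the posterior variance. So line 3 gives $\sigma_{g_j,\ell}\le s_\ell$ on $Q_\ell$, and Lemma 1 gives $|\hat g-g_{\min}|\le2\epsilon_\ell$ on $U_{\ell-1}$. Now (4) follows by induction from $U_0=\mathcal X$. For (5), use (4) at $\ell-1$ together with (1). ∎

The next lemma is the probabilistic core. It encloses a thin layer around the boundary between two random sets that any bounded monotone function can barely tell apart.

**Lemma 4** (Rotation). *Let $Z'$ be an independent copy of $Z=(Z_1,\dots,Z_c)$, and let $\epsilon>0$. There are sets $W^-\subseteq W^+\subseteq\mathcal X_\ell$, determined by $Z$, $Z'$ and an independent random variable, such that:*

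*(a) $g_{\min}\ge\epsilon$ on $W^-$;*

*(b) $W^+$ contains every $\mathbf x\in\mathcal X_\ell$ with $g_{\min}(\mathbf x)\ge-\epsilon$ and $\min_jZ_j'(\mathbf x)\ge\rho$;*

*(c) $\mathbb E[\Psi(W^+)-\Psi(W^-)]\le40\epsilon\Gamma$ for every fixed nondecreasing set function $\Psi$ with values in $[0,\Gamma]$.*

*Proof.* If $\epsilon>1/40$, take $W^-=\emptyset$ and $W^+=\mathcal X_\ell$. Otherwise, for each $\mathbf x$ and $j$, write
$$(Z_j(\mathbf x),Z_j'(\mathbf x))=(R\sin\phi,\,R\cos\phi).$$
When $R\ge\rho$, put $\phi_0=\arcsin(\mu_j^0/R)$ and $\theta=\phi+\phi_0$ modulo $2\pi$. Then $|\phi_0|\le\arcsin(1/4)<\pi/12$, and
$$g_j(\mathbf x)=R\big(\sin\phi_0+\sin(\theta-\phi_0)\big)=2R\sin(\theta/2)\cos(\theta/2-\phi_0).$$
For $|\theta|\le2\pi/3$, the cosine is at least $\cos(5\pi/12)>1/4$, and $2|\sin(\theta/2)|\ge\frac45|\theta|$. Since $R\ge1$,
$$g_j(\mathbf x)\text{ has the sign of }\theta\quad\text{and}\quad|g_j(\mathbf x)|\ge|\theta|/5\qquad(|\theta|\le2\pi/3).\tag{6}$$

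Let $W(u,v)$ be the set of $\mathbf x\in\mathcal X_\ell$ such that, for every $j$, $R\ge\rho$ and $\theta$ lies in the arc $[u,v]$. Draw $v$ uniformly from $[v_0,v_1]=[7\pi/12,2\pi/3]$ and set
$$W^-=W(5\epsilon,v),\qquad W^+=W(-5\epsilon,v).$$
Part (a) follows from (6). For (b), $Z_j'(\mathbf x)\ge\rho$ gives $R\ge\rho$ and $|\phi|<\pi/2$, so $|\theta|<v_0$. Then $g_j(\mathbf x)\ge-\epsilon$ and (6) force $\theta\ge-5\epsilon$.

For (c), rotate all pairs $(Z_j,Z'_j)$ by one common angle. This preserves their joint law, fixes each $R$ and $\phi_0$, and shifts each $\theta$ by that angle. Hence $\mathbb E\,\Psi(W(u,v))=\varphi(v-u)$ for a nondecreasing function $\varphi$ with values in $[0,\Gamma]$. The expectation in (c) therefore equals
$$\frac{12}\pi\int_{v_0}^{v_1}\big(\varphi(v+5\epsilon)-\varphi(v-5\epsilon)\big)dv=\frac{12}\pi\Big(\int_{v_1-5\epsilon}^{v_1+5\epsilon}\varphi-\int_{v_0-5\epsilon}^{v_0+5\epsilon}\varphi\Big)\le\frac{120}{\pi}\epsilon\Gamma .\qquad∎$$

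**Lemma 5** (Few uncertified points). *With $J_\ell=0$ if phase $\ell$ is not reached,*
$$\mathbb E[J_\ell\mathbf 1_{\mathcal E}]\le361M_\ell\epsilon_\ell\Gamma_\ell .$$

*Proof.* Lemma 2 gives $J_1\le\Gamma_1$, so let $\ell\ge2$. Apply Lemma 4 with $\epsilon=9\epsilon_\ell$ to each of $M_\ell$ copies $Z^{(i)}$ of $Z$. The copies and the auxiliary variables are independent of each other and of the run. Call the resulting sets $W_i^\pm$. On $\mathcal E$, we construct a design admissible in line 3.

Let $D_i^-\subseteq W_i^-$ attain $\Phi(W_i^-)$. By Lemma 4(a) and (5), $D_i^-\subseteq Q_\ell\cap S_{\ell-1}$. Let $D_i$ be its greedy completion on $Q_\ell\cap W_i^+$. Since $D_i\subseteq W_i^+$, (3) gives
$$|D_i\setminus S_{\ell-1}|\le\Phi(W_i^+)-\Phi(W_i^-).$$

Let $Y_0$ be the set of $\mathbf x\in\mathcal X_\ell$ with $\min_jZ_j^{(i)}(\mathbf x)<\rho$ for every $i$. Since $k(\mathbf x,\mathbf x)=1$,
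$$\mathbb E|Y_0|=|\mathcal X_\ell|(1-p)^{M_\ell}\le e^{(H-\beta)\ell}\le\epsilon_\ell .$$
Let $D_0$ be the greedy completion of $\emptyset$ on $Q_\ell\cap Y_0$.

By Lemma 4(b) and (5), the sets $W_i^+$ and $Y_0$ cover $Q_\ell$. Enlarging a design lowers its variance. So $D=\bigcup_{i=0}^{M_\ell}D_i\subseteq Q_\ell$ has $\sigma_D\le s_\ell/4$ on $Q_\ell$, and $|D|\le(M_\ell+1)\Gamma_\ell$ by Lemma 2. The minimality of $J_\ell$ gives
$$J_\ell\mathbf 1_{\mathcal E}\le|Y_0|+\sum_{i=1}^{M_\ell}\big(\Phi(W_i^+)-\Phi(W_i^-)\big).$$
The right side is nonnegative, so this inequality also holds off $\mathcal E$. Take expectations and apply Lemma 4(c) to the deterministic function $\Phi$. ∎

**Lemma 6** (Phases and time). *If $\ell\ge1$ and $2\sum_{i\le\ell}\tau_i\le T<2\sum_{i\le\ell+1}\tau_i$, then*
$$\Gamma_\ell/\epsilon_\ell^2\le T\le C\tau_\ell,\qquad\Gamma_{\ell+1}\le C\Gamma_\ell\le C\bar\gamma(T),\qquad\epsilon_\ell\le C\beta_\ell\sqrt{\bar\gamma(T)/T}.$$
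*If $T<2\tau_1$, then $T\le C\beta^2\bar\gamma(T)$.*

*Proof.* We have $4\le b_{i+1}/b_i\le8$. Assumption 3 gives $1\le\Gamma_{i+1}/\Gamma_i\le(8\Gamma_{i+1}/\Gamma_i)^a$, so this ratio is bounded. Thus $4\le\tau_{i+1}/\tau_i\le C$, and
$$b_\ell\Gamma_\ell\le T\le C\tau_\ell\le C\beta_\ell^2\Gamma_\ell/\epsilon_\ell^2 .$$
Also $\Gamma_\ell=\bar\gamma(b_\ell\Gamma_\ell)\le\bar\gamma(T)$. These bounds give the first display. If $T<2\tau_1$, then $T/\bar\gamma(T)\le2\tau_1/\bar\gamma(2\tau_1)\le2\tau_1/\Gamma_1\le C\beta^2$. ∎

*Proof of Theorem 1.* Apply Markov's inequality to Lemma 5, with failure probability $\delta/(2\ell^2)$ in phase $\ell$. With probability at least $1-3\delta$, the event $\mathcal E$ holds and
$$J_\ell\le C\delta^{-1}\beta\ell^3\epsilon_\ell\Gamma_\ell\quad\text{for all }\ell.\tag{7}$$
By (4), phase $\ell$ makes at most $b_\ell J_\ell$ infeasible evaluations. Each has magnitude at most $9\epsilon_\ell$ if $\ell\ge2$, by (5), and at most $\rho+\sqrt\beta$ if $\ell=1$. So, by the end of phase $\ell$,
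$$N=\tilde O\big(\delta^{-1}\Gamma_\ell/\epsilon_\ell\big),\qquad\mathcal V_j=\tilde O\big(\delta^{-1}\Gamma_\ell\big).\tag{8}$$
Part (ii) follows from (8) at $\ell+1$ and Lemma 6, which gives $\Gamma_\ell/\epsilon_\ell\le\sqrt{T\bar\gamma(T)}$. For $T<2\tau_1$, use $N_T\le T\le C\beta^2\bar\gamma(T)$.

For (i), let $\kappa=(1-3a)/(1-a)\in(0,1)$. From $\Gamma_\ell\le A(b_\ell\Gamma_\ell)^a$ we get $\Gamma_\ell\le(Ab_\ell^a)^{1/(1-a)}$. Substituting in (7),
$$J_\ell\le E\,\ell^4\,2^{-\kappa\ell},\qquad E:=C\beta^2A^{1/(1-a)}/\delta .$$
Since $J_\ell$ is an integer, it vanishes for $\ell>C\log E$. Integrality also gives $J_\ell\le J_\ell^{2/\kappa}\le(E\ell^4)^{2/\kappa}4^{-\ell}$. Therefore
$$N_\infty\le\sum_{\ell\le C\log E}b_\ell J_\ell=\tilde O(E^{2/\kappa}),$$
which is the stated bound. ∎

### B.2 Proof of Theorem 2

The claims about $S_\ell$ and infeasibility follow from (4). If the algorithm stops on $\mathcal E$, then $\mathfrak F=\emptyset$ and $r_T=0$. It remains to bound the regret otherwise.

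**The cost of a margin.** For every fixed nonempty $Y\subseteq\mathcal X_\ell$,
$$\mathbb P\big(-\epsilon\le\max_Yg_{\min}<\epsilon\big)\le40\epsilon/p.\tag{9}$$
To see this, apply Lemma 4 with $\Psi(W)=\mathbf 1\{W\cap Y\ne\emptyset\}$. On the event in (9), $W^-$ misses $Y$. Given $Z$ in that event, a maximizer over $Y$ lies in $W^+$ with probability at least $p$. So Lemma 4(c) gives (9).

Let $\Lambda_\ell$ be the volume of those $y\in z+[0,B]^m$ for which
$$-4\epsilon_\ell\le\max\{g_{\min}(\mathbf x):\mathbf x\in\mathcal X_\ell,\ F(\mathbf x)\ge y\}<4\epsilon_\ell ,$$
where $\max\emptyset=-\infty$. Condition on $F$, which is independent of $G$. Then (9) and Fubini's theorem give $\mathbb E\Lambda_\ell\le160B^m\epsilon_\ell/p$. By Markov's inequality, with probability at least $1-3\delta$, the event $\mathcal E$ holds and $\Lambda_\ell\le CB^m\ell^2\epsilon_\ell/\delta$ for all $\ell$. We work on this event.

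**Comparing hypervolumes.** On $\mathcal E$, $f_i\le z_i+B$ everywhere. Suppose each $\mathbf x\in Y$ with $F(\mathbf x)\ge z$ has some $\mathbf x'\in Y'$ with $F(\mathbf x')\ge F(\mathbf x)-\eta\mathbf 1$. Then
$$\mathcal{HV}(Y)-\mathcal{HV}(Y')\le mB^{m-1}\eta .\tag{10}$$
Indeed, remove the $m$ slabs $\{y_i<z_i+\eta\}$ from the region dominated by $Y$. The rest, translated by $-\eta\mathbf 1$, is dominated by $Y'$.

We pass from $\mathfrak F$ to $P_\ell$ in three steps.

1. From $\mathfrak F$ to $\mathcal X_\ell\cap\{g_{\min}\ge-4\epsilon_\ell\}$, inequality (10) applies with $\eta=\epsilon_\ell$, by (1).
2. Passing to $\mathcal X_\ell\cap\{g_{\min}\ge4\epsilon_\ell\}\subseteq S_\ell\cap\mathcal X_\ell$ loses at most $\Lambda_\ell$.
3. Given $\mathbf x\in S_\ell\cap\mathcal X_\ell$ with $F(\mathbf x)\ge z$, choose $n$ with $0\le f_i(\mathbf x)-z_i-n_iB/L_\ell\le B/L_\ell$ for all $i<m$. After line 6, $|f_i-\mu_{f_i,\ell}|\le\epsilon_\ell$ on $S_\ell\cap\mathcal X_\ell$. So $\mathbf x$ is a candidate for $n$, and the selected point $\mathbf x'$ has $F(\mathbf x')\ge F(\mathbf x)-(2\epsilon_\ell+B/L_\ell)\mathbf 1$.

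Since $P_\ell\subseteq\mathfrak F$, at all times after phase $\ell$,
$$r_T\le mB^{m-1}(3\epsilon_\ell+B/L_\ell)+\Lambda_\ell .$$
Lemma 6 turns this into the stated rate. For $T<2\tau_1$, use $r_T\le B^m$ and the last claim of that lemma. ∎

## C PROOFS FOR MATÉRN KERNELS

### C.1 Proof of Theorem 3

Since $\nu>2d/(d+1)$, we can fix $\alpha$ with $(d-1)/(d+1)<\alpha<\min\{\nu-1,1\}$.

**Lemma 7** (Improving directions). *Almost surely, every $\mathbf x\in\mathfrak F$ has a vector $\mathbf v\in\mathbb Z^d$ that points strictly inward at each facet of the cube containing $\mathbf x$, and satisfies $\nabla g_j(\mathbf x)\cdot\mathbf v>0$ whenever $g_j(\mathbf x)=0$.*

*Proof.* Fix a face of the cube, possibly the cube itself. Let $e$ be its dimension and $\nabla'$ the gradient along it. Fix a nonempty $\mathcal J\subseteq\{1,\dots,c\}$. We claim that, almost surely, there are no $\mathbf x$ in the face and probability vector $\lambda$ on $\mathcal J$ with
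$$g_j(\mathbf x)=0\ \ (j\in\mathcal J),\qquad\textstyle\sum_j\lambda_j\nabla'g_j(\mathbf x)=0 .$$

By Fact A.3(c), it suffices to work on the event $\|G\|_{C^{1+\alpha}}\le R$ for a fixed $R$. Take a $w$-net of the pairs $(\mathbf x,\lambda)$, of size $O(w^{-e-|\mathcal J|+1})$. If a solution exists, Taylor's theorem shows that a nearby net point $(\mathbf x',\lambda')$ satisfies
$$\max_{j\in\mathcal J}|g_j(\mathbf x')|\le Cw,\qquad\Big|\sum_j\lambda_j'g_j(\mathbf x')\Big|\le Cw^{1+\alpha},\qquad\Big\|\sum_j\lambda'_j\nabla'g_j(\mathbf x')\Big\|\le Cw^\alpha .$$
Since $\|\lambda'\|\ge c^{-1/2}$, the first two conditions have probability $O(w^{|\mathcal J|+\alpha})$. The third is independent of them and has probability $O(w^{\alpha e})$. The union bound is $O(w^{\alpha(e+1)-(e-1)})$, which tends to zero as $w\to0$. This proves the claim.

Now take $\mathbf x\in\mathfrak F$ and the smallest face containing it. By the claim, the convex hull of the active tangential gradients misses the origin. So some tangent vector has positive inner product with all of them; if no constraint is active, take the zero vector. Add a small multiple of the vector from $\mathbf x$ to the center of the cube. All required inequalities are now strict, so we can perturb to a rational vector and rescale. ∎

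*Proof of Theorem 3.* Work on $\mathcal E$ and the event of Lemma 7. If $\mathfrak F=\emptyset$, compactness gives $\max g_{\min}<0$, and the algorithm stops.

Otherwise, Lemma 7 and compactness give $\eta>0$ and finitely many relatively open sets covering $\mathfrak F$ with the following property. Each has a vector $\mathbf v\in\mathbb Z^d$ such that, for all its points $\mathbf x$ and $0\le t\le\eta$,
$$\mathbf x+t\mathbf v\in\mathcal X,\qquad g_{\min}(\mathbf x+t\mathbf v)\ge\min\{\eta,\ g_{\min}(\mathbf x)+\eta t\}.$$
For large $\ell$, these sets cover $\{g_{\min}\ge-9\epsilon_\ell\}\supseteq Q_\ell$.

Let $t$ be the least multiple of $w_\ell$ that is at least $18\epsilon_\ell/\eta$, so $t=O(\epsilon_\ell)$. For large $\ell$ and $\mathbf x\in Q_\ell$, both $\mathbf x+t\mathbf v$ and $\mathbf x+2t\mathbf v$ lie in $Y=\mathcal X_\ell\cap\{g_{\min}\ge9\epsilon_\ell\}$. Let $D$ be the greedy completion of $\emptyset$ on $Y$. By (5), $D\subseteq Q_\ell\cap S_{\ell-1}$.

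By Fact A.3(c), the prior standard deviation of a second difference with step $t\mathbf v$ is $O(\epsilon_\ell^{1+\alpha})$. Conditioning does not increase it. The triangle inequality therefore gives
$$\sigma_D(\mathbf x)\le2\sigma_D(\mathbf x+t\mathbf v)+\sigma_D(\mathbf x+2t\mathbf v)+O(\epsilon_\ell^{1+\alpha})\le\tfrac34s_\ell+o(s_\ell),$$
uniformly on $Q_\ell$. Thus $D$ is admissible in line 3, and $J_\ell=0$, for all large $\ell$. ∎

### C.2 Proof of Theorem 4

We find many infeasible balls, each of which could plausibly hide a feasible point. We then show that an algorithm cannot neglect them.

Extend $g$ to a Matérn field on $\mathbb R^d$. Write $\epsilon=Kw^\nu$, where the constant $K$ is chosen below and $w$ is small. Let $B_i$ be the open balls of radius $w$ that lie in $\mathcal X$ and have centers $\mathbf o_i\in3w\mathbb Z^d$. There are $\Theta(w^{-d})$ of them.

Fix a smooth $\psi:\mathbb R^d\to[0,1]$, equal to 1 near the origin and compactly supported in the open unit ball. Put $\psi_i=7\epsilon\,\psi((\cdot-\mathbf o_i)/w)$. By Fact A.3(a), $\|\psi_i\|_k\le CK$. For another constant $K'$, call $i$ a *trap* if
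$$-6\epsilon\le g\le-\epsilon\ \text{ on }B_i,\qquad\Xi(\psi_i)\le K',$$
and, when $\nu>1$, also $\|\nabla g(\mathbf o_i)\|\le\epsilon/w$. Let $n_{\rm tr}$ count the traps, and put $\bar n=\mathbb En_{\rm tr}$.

**Lemma 8** (Many traps). *For suitable $K,K',c_1>0$ and all small $\epsilon$, we have $\bar n=\Theta(\epsilon^{-q})$ and $\mathbb P(n_{\rm tr}\ge\bar n/2)\ge c_1$.*

*Proof.* Let $\xi_i=g(\mathbf o_i)$ if $\nu<1$, and $\xi_i=(g(\mathbf o_i),\nabla g(\mathbf o_i))$ if $\nu>1$. Its covariance is fixed and nondegenerate. Let $e_i$ be $g$ minus its Taylor polynomial at $\mathbf o_i$, of degree 0 or 1 respectively.

*First moment.* Fact A.3 and Dudley's entropy bound give $\mathbb E\sup_{B_i}|e_i|\le Cw^\nu$. For $\nu>1$, this follows by applying the entropy bound to $\nabla g-\nabla g(\mathbf o_i)$ and integrating along segments.

Regress $e_i$ on $\xi_i$. The coefficients are $O(w^\nu)$ on $B_i$ by Cauchy–Schwarz, and the residual is independent of $\xi_i$. Hence
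$$\mathbb E\big[\sup\nolimits_{B_i}|e_i|\ \big|\ \xi_i\big]\le C_1w^\nu\quad\text{when }\|\xi_i\|\le1 .$$
Set $K=4C_1$. In the same way, $\mathbb E[|\Xi(\psi_i)|\mid\xi_i]\le C_2$ when $\|\xi_i\|\le1$. Set $K'=4C_2$.

Suppose $g(\mathbf o_i)\in[-4\epsilon,-3\epsilon]$ and, when $\nu>1$, $\|\nabla g(\mathbf o_i)\|\le\epsilon/w$. This has probability $\Theta(w^\chi)$, and it implies $\|\xi_i\|\le1$ for small $w$. Given such a $\xi_i$, Markov's inequality shows that $\sup_{B_i}|e_i|\le\epsilon$ and $\Xi(\psi_i)\le K'$ with probability at least $1/2$. Then $i$ is a trap. Conversely, a trap confines $\xi_i$ to a set of volume $O(w^\chi)$. So $\bar n=\Theta(w^{\chi-d})=\Theta(\epsilon^{-q})$.

*Second moment.* Let $r=\|\mathbf o_i-\mathbf o_j\|>0$. For a unit vector $(u_0,\mathbf u)$, with $\mathbf u=0$ if $\nu<1$, define
$$\phi(\mathbf x)=r^\nu\big(u_0+\mathbf u\cdot(\mathbf x-\mathbf o_j)/r\big)\,\psi\big((\mathbf x-\mathbf o_j)/r\big).$$
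Then $\|\phi\|_k\le C$, and $\phi$ vanishes near $\mathbf o_i$. So $\Xi(\phi)$ is independent of $\xi_i$. It has covariance 1 with
$$u_0r^{-\nu}g(\mathbf o_j)+r^{1-\nu}\mathbf u\cdot\nabla g(\mathbf o_j).$$
By Cauchy–Schwarz, this variable has conditional variance at least $C^{-2}$ given $\xi_i$. Thus the correspondingly rescaled $\xi_j$ has bounded conditional density. A trap at $j$ confines it to a set of volume $O((w/r)^\chi)$. Since $\chi<d$,
$$\mathbb En_{\rm tr}^2\le\bar n+Cw^{2\chi}\sum_{i\ne j}\|\mathbf o_i-\mathbf o_j\|^{-\chi}\le C\bar n^2 .$$
The Paley–Zygmund inequality completes the proof. ∎

Now fix $F$, an algorithm and a horizon $T$. A *report* is a set $\mathcal I$ of indices computed from the transcript, which includes the algorithm's random bits. The report is *complete* if it contains every $i$ with $g(\mathbf o_i)\ge\epsilon$. A trap $i$ is *neglected* if $i\notin\mathcal I$ and $B_i$ receives at most $\epsilon^{-2}$ evaluations.

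**Lemma 9** (Traps cannot be neglected). *For $\epsilon$ below a constant depending only on $k,d,\sigma$, the following holds with probability at least $c_1/2$: either the report is incomplete, or at least $\bar n/4$ traps are not neglected.*

*Proof.* Let $\mathcal B_i$ be the set of pairs (function $g$, transcript $\mathcal T$) for which $i$ is the *only* index outside $\mathcal I$ with $g(\mathbf o_i)\ge\epsilon$. These sets are disjoint. Let $\eta_t$ be the noise in the constraint observation. Fact A.2 and the likelihood ratio of the observations give
$$\mathbb P(\mathcal B_i)=\mathbb E\big[\mathbf 1\{(g+\psi_i,\mathcal T)\in\mathcal B_i\}\,\mathcal L_i\big],$$
$$\log\mathcal L_i=-\Xi(\psi_i)-\tfrac12\|\psi_i\|_k^2+\sigma^{-2}\sum_{t\le T}\big(\psi_i(\mathbf x_t)\eta_t-\tfrac12\psi_i(\mathbf x_t)^2\big).$$

Let $\zeta_i$ be the sum of $\sigma^{-2}\psi_i(\mathbf x_t)\eta_t$ over the first $\lfloor\epsilon^{-2}\rfloor$ evaluations in $B_i$ up to time $T$, or over all of them if there are fewer. Given $g$, this is a stopped martingale, so $\mathbb E[\zeta_i^2\mid g]\le49/\sigma^2$.

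Suppose that the report is complete, $i$ is neglected, and $\zeta_i\ge-u$. Adding $\psi_i$ raises $g(\mathbf o_i)$ to at least $\epsilon$ and changes no other center. So $(g+\psi_i,\mathcal T)\in\mathcal B_i$. Moreover, $\mathcal L_i\ge e^{-u}/C$.

Let $n_{\rm ng}$ count the neglected traps. We use $\sum_i\mathbb P(\mathcal B_i)\le1$ for those with $\zeta_i\ge-u$, and Chebyshev's inequality given $g$ for the others. This yields
$$\mathbb E\big[n_{\rm ng}\mathbf 1\{\text{complete}\}\big]\le Ce^u+Cu^{-2}\bar n .$$
With $u=\frac12\log\bar n$, the right side is $o(\bar n)$, uniformly in $F$, the algorithm and $T$. So, for small $\epsilon$, the probability that the report is complete and $n_{\rm ng}\ge\bar n/4$ is at most $c_1/2$. Combine this with Lemma 8. ∎

*Proof of Theorem 4.* Choose $c_0\in(0,c_1/2]$ such that $\bar n/4\ge c_0\epsilon^{-q}$ for all small $\epsilon$.

For (ii), condition on $F$ and report $\mathcal I=\{i:\mathbf o_i\in\hat S\}$. If $\hat S$ is $\epsilon$-accurate, this report is complete and contains no trap. Each trap that is not neglected then receives more than $\epsilon^{-2}$ evaluations, all with $g\le-\epsilon$. Apply Lemma 9.

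For (i), report the balls that have been evaluated. The set $\bigcup_{\mathbf x\in\mathcal X\setminus B_i}[z,F(\mathbf x)]$ is compact. It does not contain $F(\mathbf o_i)$, because $F$ is fully conflicting. It therefore misses a part of $[z,F(\mathbf o_i)]$ of positive volume. Let $\omega>0$ be the least of these volumes over $i$; it does not depend on $T$.

An incomplete report implies $r_T\ge\omega$. Each trap that is not neglected contains an infeasible evaluation. So Lemma 9 gives
$$\mathbb P\big(r_T<\omega\text{ and }N_T<c_0\epsilon^{-q}\big)\le1-c_0\quad\text{for every }T.$$
By Fatou's lemma, $\mathbb P(r_T\to0\text{ and }N_\infty<c_0\epsilon^{-q})\le1-c_0$. Let $\epsilon\to0$. ∎

### C.3 Proof of Corollary 1

The positive statements in parts 1 and 2 follow from Theorems 1–3.

For the negative statements, take one centered Matérn constraint and $m=d+1$ affine objectives, with $k_F(\mathbf x,\mathbf x')=(1+\mathbf x\cdot\mathbf x')/(1+d)$. This kernel has information gain $O(\log T)$. With positive probability, each $f_i>z_i$ on the cube and the origin is interior to the convex hull of the $d+1$ gradients. Then every nonzero displacement decreases some objective, so $F$ is fully conflicting. Theorem 4(i), applied conditionally on $F$, proves part 2.

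For part 1, given $a>1/3$, choose $d=1$ and $(1-a)/(2a)<\nu<1$ in this example. Then $1/(2\nu+1)<a$, so $\gamma_T=O(T^a)$ by Fact A.3(d).

For part 3, the objectives play no role, so we may take $\bar\gamma(T)=\tilde O(T^{d/(2\nu+d)})$. Then $\Gamma_\ell=\tilde O(\epsilon_\ell^{-d/\nu})$, and (4) and (8) give the upper bounds. Theorem 4(ii), with $q=d/\nu-1$, gives the matching lower bounds for any failure probability below $c_0$. ∎
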